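# Faster Primal Solvers Can Slow Primal-Dual Algorithms: A Sharp Low-Gain Barrier and an Optimal High-Gain Method

Claude

*Autonomous unpublished manuscript*

Abstract— **We ask how fast a primal-dual algorithm for smooth, strongly convex, equality-constrained minimization can converge when its primal gradient step is replaced by an arbitrary linear time-invariant solver, while the dual update remains gradient ascent. Let $\kappa\ge8$ and $\kappa_A$ be the condition numbers of the objective and of the constraint matrix. Call a design low-gain if it still converges whenever the dual step size is reduced. For low-gain designs with at most one step of extrapolation, we prove a cubic trade-off between the speed of the solver and the speed of the full algorithm, which is sharp up to absolute constants. An accelerated solver forces a worst-case time constant of order at least $\kappa^{3/2}\kappa_A^2$, worse than a plain gradient step, and the best solver gives exactly the order $\kappa^{3/4}\kappa_A^{1/2}+\kappa^{1/2}\kappa_A$. We also find the best low-gain order for every larger amount of extrapolation. Without the low-gain requirement the barrier disappears: an explicit fourth-order solver, coupled to unextrapolated dual ascent with a large step size, attains the order $\kappa^{1/2}\kappa_A$. This matches the known lower bound on matrix-vector products.**

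## I. INTRODUCTION

A primal-dual algorithm is a feedback loop. A primal solver tracks the minimizer of the Lagrangian, and an integrator adjusts the multiplier until the constraints hold. Kelly and Simpson-Porco [1], building on Du and Hu [2], use this structure to derive convergence rates for strongly convex problems with linear equality constraints. In their bounds the decay rate of the loop is proportional to that of the primal subsystem, and they propose accelerated methods as a next application of the viewpoint.

This suggests a question. *If the dual integrator is kept and the primal subsystem may be any first-order solver, which solver is best, and how fast is the resulting loop?* We answer it, up to absolute constants, for linear time-invariant solvers of any order.

For a primal gradient step, rates are given in [1]–[3] and can be computed numerically by the method of [4]. For general first-order methods, the optimal complexity was determined by Salim et al. [5], using a lower bound from [6]; see also [7]. Li and Grigas [8] recently attained the optimal number of matrix-vector products with a single loop. All of these optimal methods alter the dual update, through extrapolation, predictor-corrector terms, dual momentum, or Chebyshev preconditioning. Naive momentum is known to destabilize primal-dual iterations; see the discussion in [9]. An exponent $3/4$ arises as an upper bound for the double-loop method of [10], and [11] synthesizes algorithms for our problem class by interpolation. We know of no earlier lower bound that covers all primal solvers coupled to dual ascent, and of no optimal method that leaves dual ascent unchanged.

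Our tools come from robust control. The lower bound starts from Tannenbaum's treatment of gain margins [12], which was used in [13], [14] to explain the optimality of the heavy-ball method. Here two gains vary, the curvature and the dual step size, and the result comes from playing the two constraints against each other. The upper bounds use Zames–Falb multipliers [15], in the exponentially weighted form developed in [16]–[18], and the homotopy argument of [19].

*Contributions:* First, we prove a cubic trade-off between solver speed and loop speed for low-gain designs, a class that contains those certified in [1]–[3]. With at most one step of extrapolation, it also applies to every convergent tuning of the heavy-ball, Nesterov, and triple momentum solvers. Second, we construct low-gain designs that attain the trade-off on all smooth strongly convex objectives, and so determine the best low-gain order for every extrapolation budget. Third, we show that unextrapolated dual ascent attains the optimal order if the dual step is large and the solver is chosen accordingly.

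## II. BACKGROUND AND PROBLEM SETUP

### A. The Problem Class

Let $S(m,L)$ be the set of $m$-strongly convex functions with $L$-Lipschitz gradient. We consider all problems
$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad Ax=b,\tag{1}$$
in all dimensions, where $f\in S(m,L)$ and $A$ has full row rank with singular values in $[\underline\sigma,\bar\sigma]\subset(0,\infty)$. The saddle point is $(x_\star,\lambda_\star)$, and
$$\kappa:=L/m,\qquad \kappa_A:=\bar\sigma/\underline\sigma,\qquad \bar\kappa:=\kappa\kappa_A^2 .$$
The symbols $O$, $\Omega$, $\Theta$ hide absolute constants.

### B. Primal Solvers Coupled to Dual Ascent

A *solver* is a system
$$\Sigma_1:\quad \xi^{k+1}=(\mathsf A\otimes I)\xi^k-(\mathsf B\otimes I)\big(\nabla f(x^k)+u^k\big),\qquad x^k=(\mathsf C\otimes I)\xi^k,$$
where $(\mathsf A,\mathsf B,\mathsf C)$ is a minimal real realization of a scalar transfer function $K(z)$ with a pole at $z=1$. The pole provides an equilibrium state for each value of $x$ at which $\nabla f(x)+u=0$. We close the loop with
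$$\Sigma_2:\quad \lambda^{k+1}=\lambda^k+\beta\Big(A\big(x^k+\tau(x^{k+1}-x^k)\big)-b\Big),\qquad u^k=A^{\mathsf T}\lambda^k,$$
where $\beta>0$ and $\tau\ge0$. An iteration costs one gradient and one product with each of $A$ and $A^{\mathsf T}$. The simultaneous and extrapolated methods of [1] have $K=\alpha/(z-1)$ and $\tau\in[0,1]$.

We describe the solver by $p:=m+1/K$. The functions $p$ that arise are exactly the real rational functions that equal $m$ at $z=1$ and have a pole at $z=\infty$. A *design* is a triple $(p,\beta,\tau)$. We keep the name of a function when changing its variable, and we put
$$s:=\frac{z-1}{z+1},\qquad D:=\tau+\frac1{z-1}=\tau+\frac{1-s}{2s}.$$

The *scalar problem* $(h,\sigma)$ has $f=\frac h2x^2$, $A=\sigma$ and $b=0$. If $K=K_{\rm n}/K_{\rm d}$ in lowest terms with $K_{\rm d}$ monic, the characteristic polynomial of the loop on this problem is
$$(z-1)(K_{\rm d}+hK_{\rm n})+\beta\sigma^2\big(1+\tau(z-1)\big)K_{\rm n}.\tag{2}$$
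It is monic and vanishes neither at $z=1$ nor at a zero of $K_{\rm n}$. The eigenvalues are therefore exactly the zeros of
$$p+(h-m)+\beta\sigma^2D.\tag{3}$$
For the solver alone they are the zeros of $p+(h-m)$.

### C. Time Constants and Low-Gain Designs

The *rate* $\rho$ of a design is the infimum of the numbers $\varrho$ for which the state error at step $k$ is at most $C\varrho^k$ times the initial error, with one constant $C$ for all problems (1). The *time constant* is
$$T:=\frac{1+\rho}{1-\rho},$$
with $T=\infty$ if $\rho\ge1$. Reducing the error by a factor $\varepsilon$ takes $O(T\log(C/\varepsilon))$ iterations. We do not track $C$.

The time constant of the solver alone, on $S(m,L)$ with $u=0$, is denoted by $T_0$. Appending one constrained coordinate to an unconstrained problem shows that $T\ge T_0$.

*Definition 2.1 (**Low-Gain Design**):* A design $(p,\beta,\tau)$ is *low-gain* if $(p,\beta',\tau)$ has a finite time constant for every $\beta'\in(0,\beta]$.

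Any analysis whose only condition on $\beta$ is an upper bound certifies a low-gain design. This is the usual outcome of small-gain and time-scale separation arguments. In particular, the Lyapunov inequalities of [1]–[3] still give contraction when $\beta$ is reduced.

### D. Known Rates

Exact dual ascent has time constant $\bar\kappa$. With a primal gradient step, [1], [2] give $T=O(\kappa\bar\kappa^2)$, and [3] gives $T=O(\bar\kappa)$ for $\tau=1$. By [5, Theorem 1], any linear-span method using $\nabla f$, $A$ and $A^{\mathsf T}$ needs $\Omega(\sqrt{\bar\kappa}\log(1/\varepsilon))$ products with $A$ in the worst case. We call $\sqrt{\bar\kappa}$ the *optimal order*.

## III. A CUBIC TRADE-OFF FOR LOW-GAIN DESIGNS

### A. Arbitrary Solvers

We need one classical fact.

*Lemma 3.1 (**Growth of Functions Omitting a Ray**):* Let $F$ be real rational, with no pole and no value in $(-\infty,0]$ on the open right half-plane. Then $F>0$ on $(0,\infty)$, and for $0<a\le a'$,
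$$(a/a')^2\le F(a')/F(a)\le(a'/a)^2 .$$

*Proof:* The principal square root of $F$ maps the half-plane into itself. By the Schwarz–Pick lemma it does not increase the hyperbolic distance, which for positive reals is $|\log(a'/a)|$. ■

*Theorem 3.2 (**Cubic Trade-Off**):* Let $\kappa\ge8$. Every low-gain design satisfies
$$T\,T_0\ge\bar\kappa/64 .\tag{4}$$
If $\tau\le\max\{1,\kappa/(64T_0)\}$, then also
$$\beta\bar\sigma^2\le2^{19}L\,(T_0/\kappa)^3,\qquad T\,T_0^3\ge2^{-20}\kappa^2\bar\kappa .\tag{5}$$
In place of the low-gain property, it suffices that $T<\infty$ and that no dual step in $(0,\beta]$ produces an eigenvalue with $|z|>1$ on the scalar problem $(m,\bar\sigma)$.

Halving the time constant of the solver thus divides the bound on the dual step by eight. For an accelerated solver, meaning $T_0=O(\sqrt\kappa)$, and $\tau\le1$, we obtain $T=\Omega(\sqrt\kappa\,\bar\kappa)$. This is worse by a factor $\sqrt\kappa$ than the gradient step in [3].

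*Proof:* Put $\ell:=L-m$, $\nu:=1/T_0$ and $\gamma:=\beta\bar\sigma^2/\ell$.

*Step 1: Varying the curvature.* Let $\rho_0<1$ be the rate of the solver. It is positive, since the monic polynomial $K_{\rm d}+hK_{\rm n}$ depends on $h$. On $|z|>\rho_0$, the function $p$ omits $[-\ell,0]$. Hence $F:=p/(p+\ell)$ satisfies Lemma 3.1 in the variable
$$w=\frac{z-\rho_0}{z+\rho_0}=\frac{s+\nu}{1+\nu s}.$$
We have $F=1$ at $w=1$ and $F=1/\kappa$ at $w=\nu$. Comparison with $w=1$ gives $F\ge w^2$ on $(0,1]$, and in particular $\nu^2\le1/\kappa$. Since $\ell/p=1/F-1$, and $s\le w\le 1$ for $s\in(0,1]$,
$$\ell/p\le s^{-2}\qquad(0<s\le1).\tag{6}$$
For $-\nu/2\le s\le\nu$ we have $\nu/2\le w\le2\nu$. Comparison with $w=\nu$ gives $0<F\le4/\kappa$, so
$$0<p\le8\ell/\kappa\qquad(-\nu/2\le s\le\nu).\tag{7}$$

*Step 2: A fast loop needs a large dual step.* Let $r:=1/T\le\nu$. The points $s\in[-r/2,0)$ correspond to $z\in(\rho,1)$, so they are not eigenvalues on the scalar problem $(L,\underline\sigma)$. By (3) and (7), the function $p+\ell+\beta\underline\sigma^2D$ is continuous and nonzero on this interval. It tends to $-\infty$ as $s\uparrow0$, and is therefore negative at $s=-r/2$. At that point $p>0$ and $D\ge-2/r$. Thus
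$$T\ge\kappa_A^2/(2\gamma).\tag{8}$$

*Step 3: Varying the dual step.* The function $E:=1+\beta\bar\sigma^2D/p$ has no pole in $\operatorname{Re}s>0$, and equals $1$ at $s=1$. Suppose that $E=-a\le0$ at a point of this half-plane. By (3), that point is an unstable eigenvalue on the problem $(m,\bar\sigma)$ with dual step $\beta/(1+a)$, which is excluded. So Lemma 3.1 applies to $E$ in the variable $s$, and $s^2E(s)$ is nondecreasing.

Put $\theta:=32T_0/\kappa$. By (7) and $\nu\le1/2$,
$$\nu^2E(\nu)\ge\nu^2\gamma\cdot\frac\kappa8\cdot\frac{1-\nu}{2\nu}\ge\frac\gamma\theta .$$
Comparison with $s=1$ gives $\gamma\le\theta$, and (8) then yields (4). Comparison with a general $s\in[\nu,1]$, using (6), gives
$$\frac\gamma\theta\le s^2+\gamma\Big(\tau+\frac1{2s}\Big).\tag{9}$$

If $2\theta\ge1$, then $\gamma\le\theta\le4\theta^3$. Otherwise the hypothesis on $\tau$ reads $\tau\le1/(2\theta)$, and $s=2\theta$ lies in $[\nu,1]$ because $\kappa\nu^2\le1$. With this choice, (9) gives $\gamma/(4\theta)\le4\theta^2$. In both cases $\gamma\le16\theta^3$, which together with (8) proves (5). ■

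### B. Standard Momentum Solvers

The heavy-ball, Nesterov, and triple momentum solvers have transfer functions
$$K=\alpha\,\frac{(1+\eta)z-\eta}{(z-1)(z-\mu)},\qquad\alpha>0,\ \eta\ge0,\ \mu\in\mathbb R,\tag{10}$$
where $\mu$ is the momentum and $\eta$ is the look-ahead. For these solvers the low-gain assumption is unnecessary.

*Corollary 3.3 (**Two-Step Momentum**):* Let $\kappa\ge8$ and $\tau\in[0,1]$. Every design with a solver (10) and $T<\infty$ satisfies (4) and (5).

*Proof:* Form (2) for the problem $(m,\bar\sigma)$ from the numerator and denominator in (10). A common factor only adds the stable root $\eta/(1+\eta)$. Multiplying by $(1-s)^3$ gives the cubic
$$\sum_{i=0}^3a_is^i=sQ(s)+g\,(1-s)\big(1+(1+2\eta)s\big)\big(1+(2\tau-1)s\big),\qquad g:=\alpha\beta\bar\sigma^2 .$$
The quadratic $Q$ is Hurwitz because $T_0<\infty$. Since $Q(0)=2\alpha m$, its coefficients are positive.

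For $g>0$, stability is equivalent to all $a_i>0$ and $a_1a_2-a_0a_3>0$. Each $a_i$ is affine in $g$ and nonnegative at $g=0$. The expression $a_1a_2-a_0a_3$ is positive at $g=0$. It is concave in $g$, since its $g^2$ coefficient is $-8\eta(1-\tau)(\eta+\tau)\le0$. Stability at $g$ therefore implies stability on $(0,g]$, and Theorem 3.2 applies. ■

## IV. DESIGNS ATTAINING THE TRADE-OFF

### A. A Frequency-Domain Certificate

Fix $r\in(0,1)$ and let
$$\varrho:=\frac{1-r}{1+r},\qquad w:=\frac{z-\varrho}{z+\varrho}=\frac{s+r}{1+rs},\qquad q_\sigma:=p+\beta\sigma^2D .$$
The circle $|z|=\varrho$ is the extended imaginary $w$-axis, and $z=1$ is $w=r$. We use multipliers
$$M=\frac{w+a_1}{w+a_2}\cdot\frac{a_3-w}{a_4-w},\qquad r\le a_1\le a_2\le1,\quad r\le a_3\le a_4\le1,\quad a_2,a_4>r.\tag{11}$$
They have the expansion
$$M=1-\frac{\mu_1}{a_2+w}-\frac{\mu_2}{a_4-w},\qquad\mu_1,\mu_2\ge0.\tag{12}$$
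On the imaginary axis, $|M|\le1$ and $\operatorname{Re}M\ge M(0)>0$.

The next lemma is a version of the Zames–Falb criterion. We include a proof to fix the conventions.

*Lemma 4.1 (**Rate Certificate**):* Suppose that one multiplier (11) has the following properties for every $\sigma\in\{0\}\cup[\underline\sigma,\bar\sigma]$:

(i) $q_\sigma$ has no zero in $\operatorname{Re}w>0$;

(ii) for $w=iy$ with $0\le y\le\infty$, the value $q_\sigma$ is finite and
$$\operatorname{Re}(\bar Mq_\sigma)+\frac{|q_\sigma|^2}{L}\operatorname{Re}M>0.\tag{13}$$

Then $T\le1/r$. If (i) and (ii) hold for $\sigma=0$, then $T_0\le1/r$.

*Proof:* Let $e^k:=x^k-x_\star$ and
$$\Phi(e):=f(x_\star+e)-f(x_\star)-\nabla f(x_\star)^{\mathsf T}e-\tfrac m2\|e\|_2^2 .$$
This function is convex and $L$-smooth, with minimum value $0$ at $0$. The error dynamics form a linear system driven by $\nabla\Phi(e)$:
$$e=e_{\rm f}-G\nabla\Phi(e),\qquad G=(pI+\beta DA^{\mathsf T}A)^{-1},$$
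where $e_{\rm f}$ is the free response and $G$ is strictly causal.

A singular value decomposition of $A$ splits the linear system into blocks with transfer functions $1/q_\sigma$. By (3), (i) and (ii), their eigenvalues lie in $|z|<\varrho$. Dividing (13) by $|q_\sigma|^2$ gives $\operatorname{Re}\big(M(1/q_\sigma+1/L)\big)\ge\delta>0$ on the circle. These bounds are uniform in $\sigma$ by compactness.

We work in the space $\ell_{2,\varrho}$ with inner product $\langle u,v\rangle=\sum_k\varrho^{-2k}(u^k)^{\mathsf T}v^k$, and extend signals by zero for $k<0$.

*Step 1: The multiplier inequality.* With $\zeta=z/\varrho$,
$$\frac1{a\pm w}=\frac{1+\zeta^{\mp1}}{(1+a)-(1-a)\zeta^{\mp1}}.$$
So (12) gives $M=\sum_{j\in\mathbb Z}M_j\zeta^{-j}$ on $\varrho\le|\zeta|\le1/\varrho$, with $M_j\le0$ for $j\ne0$. It acts on signals by $(Mv)^k=\sum_jM_j\varrho^jv^{k-j}$.

Take any $\vartheta\in[0,1]$ and $e\in\ell_{2,\varrho}$. Put $g^k=\vartheta\nabla\Phi(e^k)$, $v^k=e^k-g^k/L$, and
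$$\psi_k=\vartheta\Phi(e^k)-\frac{\|g^k\|_2^2}{2L},\qquad\psi_k^*=(g^k)^{\mathsf T}v^k-\psi_k .$$
The standard inequality for convex $L$-smooth functions,
$$\vartheta\Phi(e^j)\ge\vartheta\Phi(e^k)+(g^k)^{\mathsf T}(e^j-e^k)+\tfrac1{2L}\|g^j-g^k\|_2^2,$$
says that $(g^k)^{\mathsf T}v^j\le\psi_k^*+\psi_j$, with equality for $j=k$. Taking one index negative shows that $\psi_k,\psi_k^*\ge0$. Summing, we obtain
$$\langle g,Mv\rangle\ge M|_{w=r}\sum_k\varrho^{-2k}\psi^*_k+M|_{w=-r}\sum_k\varrho^{-2k}\psi_k\ge0 .$$
If $e+Gg=e_{\rm f}$, then $v=e_{\rm f}-(G+1/L)g$, and Parseval's identity gives $\delta\|g\|\le\|e_{\rm f}\|$. Hence $\|e\|\le C_1\|e_{\rm f}\|$, where $C_1=1+\|G\|/\delta$.

*Step 2: Homotopy.* The equation $e+\vartheta G\nabla\Phi(e)=e_{\rm f}$ has a unique solution, which depends causally on $e_{\rm f}$. Call $\vartheta$ good if the solution lies in $\ell_{2,\varrho}$ whenever $e_{\rm f}$ does. Clearly $0$ is good.

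Let $\vartheta$ be good, and let $e$ solve the equation for $\vartheta'$. Then $e$ solves the equation for $\vartheta$ with input $e_{\rm f}+(\vartheta-\vartheta')G\nabla\Phi(e)$. By Step 1 and causality, the norms truncated at any time $N$ satisfy
$$\|e\|_N\le C_1\|e_{\rm f}\|+C_1L\|G\|\,|\vartheta-\vartheta'|\,\|e\|_N .$$
So every $\vartheta'\in[0,1]$ within a fixed distance of $\vartheta$ is good, and hence $1$ is good.

The input $\nabla\Phi(e)$, and therefore the state error, has $\ell_{2,\varrho}$ norm at most a constant times the initial error. This gives $T\le1/r$. For the solver alone, only the block $\sigma=0$ occurs. ■

We check (13) separately at low and high frequencies.

*Lemma 4.2 (**Two Estimates**):* Let $w=iy$.

(a) If $0\le y\le\frac12$, $3\le J\le4$ and $0<\nu\le\epsilon\le d$, then
$$\operatorname{Re}\frac{(w+\nu)(w+d)}{(w+\epsilon)(1-w)^2(1+Jw)}\ge\frac14\Big(\nu+\frac{(d-\epsilon)y^2}{\epsilon^2+y^2}\Big).$$

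(b) If $\frac12\le y\le\infty$ and $\sqrt5L<|q_\sigma|<\infty$, then (13) holds for every multiplier (11).

*Proof:* (a) For $Z:=(w+\nu)(w+d)/(w+\epsilon)$ we have
$$(\epsilon^2+y^2)Z=\nu(d\epsilon+y^2)+(d-\epsilon)y^2+iy\big(d\epsilon+y^2-\nu(d-\epsilon)\big).$$
Thus $\operatorname{Im}Z\ge0$, and $\operatorname{Re}Z$ is at least the bracket in (a). Next, $(1-w)^2(1+Jw)=X+iY$ with
$$X=1+(2J-1)y^2\in[1,\tfrac{11}4],\qquad Y=y(J-2-Jy^2)\in[0,1].$$
Its reciprocal has real part at least $X/(X^2+1)\ge1/4$ and nonpositive imaginary part. Multiplying proves (a).

(b) The two factors in (11) have arguments of opposite signs, each of size at most $\arctan(1/y)\le\arctan2$. So $\operatorname{Re}M\ge|M|/\sqrt5$, and the left side of (13) is at least $|M||q_\sigma|\big(|q_\sigma|/(\sqrt5L)-1\big)>0$. ■

### B. Two Low-Gain Designs

*Theorem 4.3 (**Matching Designs**):* Let $\kappa\ge8$ and $t\ge\sqrt\kappa$. Put $\nu_0:=1/(50t)$ and $\omega_0:=\min\{\frac12,\frac t{6\kappa}\}$, and consider the designs
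$$\text{(I)}\quad p=c_0\frac{(s+\nu_0)(s+\omega_0)^2}{(s+\omega_0/8)(1-s)(1+3s)},\qquad\beta=\frac{mt\omega_0^2}{6\bar\sigma^2},\qquad\tau=0,$$
$$\text{(II)}\quad p=c_0\frac{(s+\nu_0)(s+\omega_0)}{(1-s)(1+3s)},\qquad\beta=\frac{mt}{6\bar\sigma^2},\qquad\tau=\frac{1+\omega_0}{2\omega_0},$$
where in each case $c_0$ is fixed by $p=m$ at $s=0$. Both designs are low-gain and have $50t\le T_0\le2\cdot10^4\,t$. Their time constants satisfy
$$\text{(I)}\quad T=O\Big(t+\frac{\bar\kappa}t+\frac{\kappa^2\bar\kappa}{t^3}\Big),\qquad\qquad\text{(II)}\quad T=O\Big(t+\frac{\bar\kappa}t\Big).$$

The three terms for (I) match the three lower bounds $T\ge T_0$, (4) and (5). Design (II) uses a solver of the form (10), with $\tau=\max\{\frac32,\frac12+3\kappa/t\}$. It shows that the threshold on $\tau$ in Theorem 3.2 also has the right order.

*Proof:* Fix $\beta'\in(0,\beta]$. We apply Lemma 4.1 to $(p,\beta',\tau)$ with
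$$r:=\min\Big\{\frac{\nu_0}{400},\ \frac{\beta'\underline\sigma^2}{10^4L}\Big\}.\tag{14}$$

*Step 1: Change of variable.* The parameters satisfy $\nu_0<\omega_0/8$, $\kappa\nu_0\omega_0\le1/300$, $m/8\le c_0\nu_0\omega_0\le m$ and $r<10^{-4}$. We have
$$s+a=\frac{(1-ar)(w+a')}{1-rw},\quad a':=\frac{a-r}{1-ar},\qquad 1-s=\frac{(1+r)(1-w)}{1-rw}.$$
The map $a\mapsto a'$ is increasing, and $a-r\le a'\le a$ for $r\le a\le1$. Let $\nu,\omega,\epsilon$ be the images of $\nu_0,\omega_0,\omega_0/8$, and let $J:=(3-r)/(1-3r)\in[3,4]$. Then $q_\sigma=p+\Delta$, where
$$\text{(I)}\quad p=c\frac{(w+\nu)(w+\omega)^2}{(w+\epsilon)(1-w)(1+Jw)},\qquad\Delta=\gamma\frac{1-w}{w-r},$$
$$\text{(II)}\quad p=c\frac{(w+\nu)(w+\omega)}{(1-w)(1+Jw)},\qquad\Delta=\frac\gamma\omega\cdot\frac{w+\omega}{w-r}.$$
Here $c,\nu,\omega,\epsilon,\gamma$ are within $1\%$ of $c_0,\nu_0,\omega_0,\omega_0/8,\beta'\sigma^2/2$, respectively. With $j=3$ in case (I) and $j=1$ in case (II), it follows that
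$$399r\le\nu\le\epsilon,\qquad\frac\omega{10}\le\epsilon\le\frac\omega7,\qquad c\ge32L,\qquad c\nu\omega\le\frac L7,\qquad\gamma\le\frac{c\omega^j}{64}.\tag{15}$$
Moreover $\gamma\ge4000Lr$ if $\sigma\ne0$.

Put $d:=(\omega-r)/2$, so that $d-\epsilon\ge\omega/4$. We choose
$$\text{(I)}\quad M=\frac{w+\omega}{w+1}\cdot\frac{d-w}{\omega-w},\qquad\qquad\text{(II)}\quad M=\frac{w+\omega}{w+1}.$$
In both cases $\operatorname{Re}M\ge M(0)\ge\omega/4$ on the imaginary axis.

*Step 2: High frequencies.* For $y\ge\frac12$, using (15) and $\omega\le\frac12$,
$$|p|\ge\frac{cy^2}{\sqrt{(1+y^2)(1+16y^2)}}\ge\frac c{10},\qquad|\Delta|\le\frac c{40}.$$
Thus $|q_\sigma|\ge2.4L$, and Lemma 4.2(b) gives (13).

*Step 3: Low frequencies.* Let $y\le\frac12$, and write $W:=y^2+\omega^2$ and $R:=\sqrt{y^2+r^2}$. On the axis, $\bar M(w)=M(-w)$.

In case (I), $\bar Mp$ is $cW$ times the fraction in Lemma 4.2(a). That lemma and a partial fraction expansion give
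$$\operatorname{Re}(\bar Mp)\ge\frac{c\nu W}4+\frac{c\omega y^2}{16},\qquad\bar M\Delta=\gamma\Big(\frac d{w-r}-\frac w{w+\omega}\Big).$$
Hence $\operatorname{Re}(\bar M\Delta)=-\gamma dr/R^2-\gamma y^2/W$. Here $d\le W/\omega$, and $\gamma/W\le c\omega/64$ by (15).

In case (II), Lemma 4.2(a) with its two parameters $\epsilon$ and $d$ equal gives $\operatorname{Re}(\bar Mp)\ge c\nu W/4$. Also
$$\operatorname{Re}(\bar M\Delta)=\frac{\gamma W}{\omega}\cdot\frac{y^2-r}{(1+y^2)R^2}.$$

In both cases, therefore,
$$\operatorname{Re}(\bar Mq_\sigma)\ge W\Big(\frac{c\nu}4-\frac{\gamma r}{\omega R^2}\Big).\tag{16}$$
This proves (13) unless $\sigma\neq0$ and $R^2\le4\gamma r/(c\nu\omega)$.

Consider that remaining range. In case (I), (15) gives $y\le\omega$, so $W\le2\omega^2$ and $W/|w+\epsilon|\le20\omega$. In both cases we then have
$$\frac{|p|}{|\Delta|}\le\frac{20c\omega}\gamma(R+\nu)R\le\frac{80r}\nu+40\sqrt{\frac{c\nu\omega r}\gamma}<\frac12,\qquad|\Delta|^2\ge\frac{\gamma^2W}{2\omega^2R^2}.$$
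Consequently
$$\frac{|q_\sigma|^2}L\operatorname{Re}M\ge\frac{\gamma^2W}{32L\omega R^2}\ge\frac{\gamma rW}{\omega R^2}.$$
Adding this to (16) proves (13).

*Step 4: Location of the zeros.* For $\sigma=0$, condition (i) is evident from the formulas for $p$. Let $\sigma>0$, and let $\beta'$ vary in $(0,\beta]$, with $\varrho$ determined by (14). The roots of (2) for $h=m$ move continuously, and by (13) they never meet the circle $|z|=\varrho$.

As $\beta'\downarrow0$, all roots but one tend to the zeros of $p$, which lie in the open unit disk. The remaining root is $1-\beta'\sigma^2/m+o(\beta')$. Since $\varrho\ge1-2\beta'\sigma^2/(10^4L)$, all roots lie in $|z|<\varrho$ for small $\beta'$, and hence for every $\beta'\in(0,\beta]$.

Lemma 4.1 now shows that both designs are low-gain, with
$$T\le\max\{2\cdot10^4\,t,\ 10^4L/(\beta\underline\sigma^2)\}.$$
Substituting $\beta$ gives the stated orders. For $\sigma=0$ the argument is valid with $r=\nu_0/400$, so $T_0\le2\cdot10^4\,t$. The zero of $p$ at $s=-\nu_0$ gives $T_0\ge50t$. ■

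*Corollary 4.4 (**Best Low-Gain Order**):* Let $\kappa\ge8$ and $\bar\tau\ge0$. The infimum of $T$ over low-gain designs with $\tau\le\bar\tau$ is
$$\Theta\Big(\sqrt{\bar\kappa}+\min\big\{\kappa^{3/4}\kappa_A^{1/2},\ \kappa/\bar\tau\big\}\Big),$$
where $\kappa/0=\infty$.

For bounded $\kappa_A$, extrapolation therefore has no effect on the order until $\bar\tau$ reaches $\kappa^{1/4}$. The optimal order is first attained when $\bar\tau$ is of order $\kappa^{1/2}$.

*Proof:* Recall that $T\ge T_0$. Then (4) gives $T\ge\sqrt{\bar\kappa}/8$. Moreover, either $T_0>\kappa/(64\bar\tau)$, or (5) holds and gives $T\ge\kappa^{3/4}\kappa_A^{1/2}/32$. This proves the lower bound.

Design (I) with $t=\sqrt{\bar\kappa}+\kappa^{3/4}\kappa_A^{1/2}$ has $T=O(t)$. This suffices when $\bar\tau<3/2$, because
$$\kappa^{3/4}\kappa_A^{1/2}=\big(\kappa\sqrt{\bar\kappa}\big)^{1/2}\le\kappa+\sqrt{\bar\kappa}.$$
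When $\bar\tau\ge3/2$, design (II) with $t=\sqrt{\bar\kappa}+5\kappa/\bar\tau$ is also available, since it has $\tau\le\bar\tau$. It too has $T=O(t)$. ■

## V. AN OPTIMAL HIGH-GAIN DESIGN

Theorem 3.2 locates the first instability met as $\beta$ increases from zero. It does not rule out a return to stability at larger $\beta$. We now exploit this possibility, known in control as conditional stability.

*Theorem 5.1 (**Optimal Order with Plain Dual Ascent**):* For any $\kappa,\kappa_A\ge1$, put
$$r:=\frac1{4500\sqrt{\bar\kappa}},\qquad\omega:=\frac1{500\kappa_A},\qquad d:=20\omega,$$
and let $w$ be as in Section IV-A. Consider the design
$$p=c\,\frac{(w+r)^2(w+d)(1+w)}{(w+\omega)^2(1-w)(1+4w)},\qquad\beta=\frac{2c}{625(1+r)\bar\sigma^2},\qquad\tau=0,$$
where $c$ is fixed by $p=m$ at $w=r$. Then $T\le4500\sqrt{\bar\kappa}$.

The solver has four states and sees only the gradient of the Lagrangian. The dual update is simply $\lambda^{k+1}=\lambda^k+\beta(Ax^k-b)$. By (17) below, its step size is at least $\kappa_AL/\bar\sigma^2$, whereas exact dual ascent requires $\beta<2m/\bar\sigma^2$.

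When $\kappa/\kappa_A^2$ exceeds an absolute constant, this design violates the second inequality in (5). By Theorem 3.2, some smaller dual step then diverges on the scalar problem $(m,\bar\sigma)$. All sufficiently small steps converge on that problem, so its set of stabilizing dual steps is disconnected.

*Proof:* We apply Lemma 4.1 with $M=(w+r)/(w+\omega)$. Put
$$H:=\frac{1+w}{(1-w)(1+4w)}.$$
Since $H(r)\le1$, the normalization gives $m\le80cr^2/\omega$. As $\omega^2=81\kappa r^2$, it follows that
$$c\omega\ge L,\qquad c\ge500\kappa_AL.\tag{17}$$

*Step 1: The case $\sigma=0$.* Condition (i) is evident. On the imaginary axis,
$$\bar Mp=c\,\frac{(r^2+y^2)(1+y^2)}{\omega^2+y^2}\cdot\frac{(w+r)(w+d)}{(w+\omega)(1-w)^2(1+4w)} .$$
For $y\le\frac12$ its real part is positive by Lemma 4.2(a). For $y\ge\frac12$,
$$|p|\ge c\,\frac{y^2}{y^2+\omega^2}\cdot\frac y{\sqrt{1+16y^2}}\ge\frac c{10}>\sqrt5L,$$
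and Lemma 4.2(b) applies.

*Step 2: The case $\sigma>0$.* We claim that
$$\Big|q_\sigma\,\frac{w-r}{w+\omega}\Big|\ge\frac43L\qquad(\operatorname{Re}w\ge0,\ w\ne1).\tag{18}$$
The claim gives (i). On the extended imaginary axis it gives $|q_\sigma||M|>L$. There we also have
$$\operatorname{Re}M=\frac{r\omega+y^2}{\omega^2+y^2}\ge|M|^2,$$
so (13) follows.

To prove (18), put $\gamma:=\sigma^2/(625\bar\sigma^2)\in[d^2,1/625]$. Then $q_\sigma=p+c\gamma(1-w)/(w-r)$, and
$$q_\sigma\frac{w-r}{w+\omega}=cH\,\frac{w+d}{w+\omega}\Big[(w-r)M^2+\frac{\gamma U}{w+d}\Big],\tag{19}$$
where
$$U:=\frac{(1-w)^2(1+4w)}{1+w}=1+w-\frac{4w^2(2-w)}{1+w}.$$
On the closed right half-plane,
$$|H|\ge\frac1{1+4|w|},\qquad|w+d|\ge|w+\omega|,\qquad|U-1-w|\le8|w|^2.$$
Also $|M|\le1$ and $|w-r|\le|w+\omega|$ there, so
$$|(w-r)M^2-w|\le r+2|w-r|\,|M-1|\le2\omega .$$
The bracket in (19) is thus within $2\omega$ of $V:=w+\gamma U/(w+d)$.

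Suppose first that $|w|\le\frac18$. Write
$$V=w+\frac{\gamma(1-d)}{w+d}+\gamma\Big(1+\frac{U-1-w}{w+d}\Big).$$
The first and last terms have nonnegative real part. If $|w+d|\le2\sqrt\gamma$, then $\operatorname{Re}V\ge d(1-d)/4\ge d/5$. Otherwise, since $|U|\le5/4$ and $\sqrt\gamma\ge d$,
$$|V|\ge|w+d|-d-\frac{5\gamma}{4|w+d|}\ge\frac{11}8\sqrt\gamma-d\ge\frac d5 .$$
As $d/5=4\omega$, the bracket has modulus at least $2\omega$. Since $|H|\ge2/3$, the claim follows from (17).

Suppose next that $|w|\ge\frac18$. Then $|U|\le(1+|w|)(1+4|w|)\le108|w|^2$. The bracket has modulus at least
$$(1-108\gamma)|w|-2\omega\ge|w|/2 .$$
Since $|H|\ge1/(12|w|)$, the modulus of (19) is at least $c/24\ge\frac43L$. This proves (18). ■

## VI. COMPARISON OF RATES

The table collects the worst-case time constants for $\kappa\ge8$.

| Primal solver | Extrapolation | Dual step | Time constant | Source |
|---|---|---|---|---|
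| Gradient step | $\tau=0$ | low-gain | $O(\kappa^3\kappa_A^4)$ | [1], [2] |
| Gradient step | $\tau=1$ | low-gain | $O(\kappa\kappa_A^2)$ | [3] |
| Any with $T_0=O(\sqrt\kappa)$ | $\tau\le1$ | low-gain | $\Omega(\kappa^{3/2}\kappa_A^2)$ | Theorem 3.2 |
| (10) with $T_0=O(\sqrt\kappa)$ | $\tau\le1$ | any | $\Omega(\kappa^{3/2}\kappa_A^2)$ | Corollary 3.3 |
| Best possible | $\tau\le1$ | low-gain | $\Theta(\kappa^{3/4}\kappa_A^{1/2}+\kappa^{1/2}\kappa_A)$ | Corollary 4.4 |
| Best possible | $\tau\le\sqrt\kappa/\kappa_A$ | low-gain | $\Theta(\kappa^{1/2}\kappa_A)$ | Corollary 4.4 |
| Fourth order | $\tau=0$ | large | $O(\kappa^{1/2}\kappa_A)$ | Theorem 5.1 |

The length $\sqrt\kappa/\kappa_A$ also appears in [5, Proposition 1], as the order of the reciprocal of an averaging weight. When $\kappa/\kappa_A^2$ is large, Corollary 4.4 shows that low-gain designs in our class need extrapolation of this length to reach the optimal order.

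Theorem 5.1 matches the single-loop order of [8], with one method for all condition numbers and with no modification of dual ascent. It does not match the $O(\sqrt\kappa\log(1/\varepsilon))$ gradient count of the double-loop method in [5]. Our numerical constants were chosen to shorten the proofs and are not proposed as practical tunings.

## VII. CONCLUSION

We have determined, up to absolute constants, how fast dual ascent can be made by the choice of a linear time-invariant primal solver. If convergence must survive every reduction of the dual step and extrapolation is limited, then solver speed and loop speed obey a sharp cubic trade-off. For bounded $\kappa_A$ and $\tau\le1$, the best time constant is of order $\kappa^{3/4}$. The optimal order is reached either by long extrapolation or by a large dual step that lies beyond a range of unstable ones.

The lower bounds assume that the solver is time-invariant and that the dual update reads an extrapolation of the points where the gradient is evaluated. They do not cover periodic schemes, such as the inner-loop method of [1], or predictor-corrector updates. Two remaining questions are the smallest solver order for which Theorem 5.1 holds, and whether high-gain acceleration survives the projection required by inequality constraints.
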